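\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Recovering the roughness of a fractional field from one noisy probe,\\ without Taylor's hypothesis}
\author{Claude}
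\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fractional field that evolves in time and is measured, with noise, by a single probe moving through it along an unknown path. The path is locally one-dimensional and independent of the field, but it may be rough and may turn back on every scale. We show that the spatial roughness parameter can still be estimated at a polynomial rate, provided that the evolution of the field is smoother than the fluctuations caused by the motion. This threshold is sharp, and independence cannot be dropped. If the field is frozen, we also reconstruct the path and the field. The estimators identify return visits of the probe from ties between block maxima of the pre-averaged data. As a consequence, Kolmogorov's $2/3$-law and Taylor's hypothesis can be tested separately from one noisy time series.
\end{abstract}

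\section{Introduction}

Kolmogorov's theory of turbulence \cite{K41} makes a prediction about space. For a velocity component or a scalar $\theta$, such as temperature, the \emph{$2/3$-law} reads
\begin{equation}\label{eq:K41}
\E[(\theta(t,x+y)-\theta(t,x))^2]\sim C|y|^{2H},\qquad H=\tfrac13,
\end{equation}
for $y$ in the inertial range. Most instruments, however, deliver a time series. The two are connected by \emph{Taylor's hypothesis} \cite{T38}, which says that the field is frozen and passes the probe at constant speed.

When a measured exponent differs from $2/3$, the cause is therefore ambiguous. Chen et al.\ \cite{Chen22} ask how one can tell measurement noise from physical causes, such as stratification or a failure of Taylor's hypothesis (for field evidence, see \cite{Cheng17}). They remove the noise by pre-averaging and obtain a consistent estimator of the roughness of the time series. The two physical causes remain, and both move the probe irregularly relative to the field. In the random sweeping picture \cite{Kraichnan64,Tennekes75}, large eddies push small ones past the sensor. In a stratified medium, internal waves carry a rough vertical profile up and down across it, an effect known as fine-structure contamination \cite{GM71,Phillips71}. In this paper, we ask whether the \emph{spatial} exponent in \eqref{eq:K41} can be recovered in spite of such motion.

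In its simplest form, the problem is to estimate $H$ from observations at times $t=0,\frac1n,\dots,1$ of
\begin{equation}\label{eq:Y}
Y_t=X_t+\rho_tZ_t,
\end{equation}
where $Z$ is a white noise, $\rho$ is its volatility, and
\begin{equation}\label{eq:frozen}
X_t=\mu+\sigma W(S_t).
\end{equation}
Here $W$ is a fractional Brownian motion with Hurst index $H$, and $S$ is the unknown position of the probe. Taylor's hypothesis is the case $S_t=Ut$. If instead $S$ is an independent fractional Brownian motion with index $\alpha$, then
\[
\E[(X_{t+h}-X_t)^2]=Ch^{2\alpha H}.
\]
So structure functions of order two and spectra only determine the product $\alpha H$. For example, a field with $H=\frac23$ under Brownian sweeping displays a perfect $2/3$-law in time.

For $S_t=Ut$, much is known about this statistical problem. The optimal rate is $n^{-1/(4H+2)}$ \cite{GH07,Szymanski22}, and efficient estimators exist for Gaussian noise \cite{CM25,ST23}. If $S$ is unknown but \emph{monotone} and there is no noise, one can use statistics that are invariant under changes of clock, such as level crossings or barcodes \cite{DLMP23,JS04,Perez21,Picard08}. When the probe turns back, these statistics count the same fluctuation of the field an unknown number of times. For non-monotone paths, the closest result we know of is due to Burdzy \cite{Burdzy93}: if $W$ and $S$ are independent standard Brownian motions, the exact continuous record of $W\circ S$ determines both up to reflection. There, as in scenery reconstruction along random walks \cite{Matzinger99}, the law of the path is known.

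We make no assumption on the law of $S$, and we allow the field to be intermittent and to evolve. Theorem~\ref{thm:main} gives an estimator of $H$ that converges at a polynomial rate from discrete noisy data for every non-constant H\"older path, as long as the evolution is smoother than the fluctuations due to the motion. Theorem~\ref{thm:frozen} shows that in the frozen model \eqref{eq:frozen}, the path and the field can be recovered as well. In particular, it extends Burdzy's theorem to all continuous paths and all $H$. Theorem~\ref{thm:sharp} shows that the structural assumptions are needed.

The idea is that the local maxima of a rough field form a dense set of landmarks, each labeled by its height. If the record has the same maximum on two short time intervals, then the probe was at the same place, and the part of the record in between can be cut out. The shortest record obtainable by such cuts is essentially the spatial profile, traversed once. Its roughness can be read off without knowing the clock.

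Section~\ref{sec:main} defines the estimators and states the results. Section~\ref{sec:appl} applies them to models of turbulence. The three theorems are proved in Section~\ref{sec:proof}.

\section{Main results}\label{sec:main}

By a fractional Brownian motion (fBm) with index $H$, we mean a continuous centered Gaussian process $W$ on $\R$ with $W(0)=0$ and $\E[(W(x)-W(y))^2]=|x-y|^{2H}$. We write $|J|$ for the length of an interval $J$ and
\[
\osc(f;J)=\sup_{x,y\in J}|f(x)-f(y)|,\qquad \omega(h)=\sup_{|t-s|\le h}|S_t-S_s|.
\]
Time runs through $[0,1]$.

\begin{Assumption}\label{ass:A}
There are constants $H\in(0,1)$ and $\alpha,\beta,\gamma,\eta\in(0,1]$ and a real-valued continuous process $S$. For every $s\in[0,1]$, there are a random variable $\Gamma_s$ and an fBm $W_s$ with index $H$ that is independent of $S$. Almost surely, the following holds with a finite random variable $K\geq1$:
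\begin{itemize}
\item[(A1)] $K^{-1}h^\beta\le\omega(h)\le Kh^\alpha$ for all $h\in(0,1]$.
\item[(A2)] $K^{-1}\le\Gamma_s\le K$ and, for all $s\le t$,
\[
\big|X_t-X_s-\Gamma_s\big(W_s(S_t)-W_s(S_s)\big)\big|\le K\big((t-s)^\gamma+|S_t-S_s|^{H+\eta}\big).
\]
\item[(A3)] $\gamma>\beta H$.
\end{itemize}
\end{Assumption}

One should think of $W_s$ as the snapshot of the field at time $s$ and of $\Gamma_s$ as its local amplitude. The remainder in (A2) accounts for evolution in time and inhomogeneity in space. Its form is borrowed from controlled rough paths \cite{Gubinelli04}. Both $\Gamma$ and the remainder may depend on $S$ and on the field in any way. Every non-constant $\alpha$-H\"older path satisfies (A1) with $\beta=1$, and then (A3) holds for a Lipschitz drift ($\gamma=1$) whatever the value of $H$. Rougher paths allow for rougher evolution.

\begin{Assumption}\label{ass:B}
We observe \eqref{eq:Y} at the grid points $t=i/n$, $i=0,\dots,n$. The process $\rho$ has bounded paths. The variables $Z_t$ are centered, mutually independent and independent of $\rho$, with $\sup_t\E[|Z_t|^p]<\infty$ for every $p$.
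\end{Assumption}

The estimator has three ingredients. The first is pre-averaging \cite{Chen22,JLMPV09}, which we apply to levels. With $k_n=\lfloor\sqrt n\rfloor$, let
\[
\ov Y_t=\frac1{k_n}\sum_{j=1}^{k_n}Y_{(i(t)+j)/n},\qquad i(t)=\lfloor nt\rfloor\wedge(n-k_n).
\]
The second is the \emph{truncated variation} of \L ochowski \cite{Lochowski08}. For $r>0$ and a function $f$ on an interval or a finite index set $J$, it is
\begin{equation}\label{eq:V}
V_r(f;J)=\sup\sum_{l=1}^L\big(|f(b_l)-f(a_l)|-r\big),
\end{equation}
where the supremum is over $L\ge0$ and $a_1\le b_1\le a_2\le\dots\le b_L$ in $J$. We omit $J$ if it is the whole domain.

The third ingredient removes return visits. Given a bounded function $f$ on an interval $I$, an integer $m$ and a tolerance $\tau$, divide $I$ into consecutive closed blocks $I_1,\dots,I_m$ of equal length and put $\wh M_i=\sup_{I_i}f$. The \emph{tie graph} has vertices $1,\dots,m$, and two distinct vertices $i,j$ are joined if
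\begin{equation}\label{eq:graph}
|i-j|=1\qquad\text{or}\qquad|\wh M_i-\wh M_j|\le\tau.
\end{equation}
Our main functional is
\begin{equation}\label{eq:D}
D_r(i,j)=\min\big\{V_r(\wh M_{j_0},\dots,\wh M_{j_L}): j_0,\dots,j_L\text{ is a path from $i$ to $j$ in the tie graph}\big\}.
\end{equation}
It turns out to be about $r^{1-1/H}$ times a spatial distance. Comparing two truncation levels, we define
\begin{equation}\label{eq:Hr}
\mathcal H_r(i,j)=\Big(1+\log_2\frac{D_r(i,j)}{D_{2r}(i,j)}\Big)^{-1},
\end{equation}
with the value $0$ if $D_{2r}(i,j)=0$.

Since the field evolves, heights can only be compared over a short window, and we choose one in which the record moves fast. Given a tuning parameter $\kappa=\kappa_n>0$, let $(s,t)$ maximize
\begin{equation}\label{eq:window}
\frac{|\ov Y_t-\ov Y_s|}{(t-s)^\kappa}\quad\text{among grid points with }0<t-s\le n^{-\kappa},
\end{equation}
and set
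\begin{equation}\label{eq:tuning}
R=|\ov Y_t-\ov Y_s|,\qquad m=\lceil n^{\kappa^2}\rceil,\qquad\tau=Rm^{-4},\qquad r=Rm^{-\kappa/2}.
\end{equation}
Our estimator is $\wh H_n=\mathcal H_r(1,m)$, computed from the tie graph of $\ov Y$ on $[s,t]$.

\begin{theorem}\label{thm:main}
Grant Assumptions~\ref{ass:A} and \ref{ass:B} and suppose that for large $n$,
\begin{equation}\label{eq:kappa}
(\log n)^{-1/4}\le\kappa_n\le\tfrac1{20}\min\{\alpha H,\ \alpha\eta,\ \gamma-\beta H\}.
\end{equation}
Then almost surely, for all large $n$,
\[
|\wh H_n-H|\le n^{-(1-H)\kappa_n^3/3}.
\]
\end{theorem}

A small constant $\kappa$ gives a polynomial rate. The choice $\kappa_n=1/\log\log n$ requires no knowledge of $H,\alpha,\beta,\gamma,\eta$, and its error still decays faster than every power of $1/\log n$.

If the field is frozen, we can work on all of $[0,1]$ and recover the path too. Its origin, orientation and scale cannot be identified from \eqref{eq:frozen}, so the target is $S^\circ=(S-\min S)/(\max S-\min S)$, up to the reflection $S^\circ\mapsto1-S^\circ$.

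\begin{theorem}\label{thm:frozen}
Let $X$ be given by \eqref{eq:frozen}, where $\sigma>0$ and $S$ is independent of $W$ and has continuous non-constant paths. Let $f_n$ be random functions and $m_n\to\infty$ be integers such that $m_n^5\|f_n-X\|_\infty\to0$ almost surely. Form the tie graph of $f_n$ on $[0,1]$ with $m=m_n$ and $\tau=m^{-5}$, and put $r=\max_i\osc(f_n;I_i)^{1/2}$. Let $(i^*,j^*)$ maximize $D_r$, let $I_{j(t)}$ be a block containing $t$, and define
\[
\wh S^n_t=\frac{D_r(i^*,j(t))}{D_r(i^*,j^*)}.
\]
Then almost surely, with $\chi=\frac13\min\{H,1-H\}$,
\[
|\mathcal H_r(i^*,j^*)-H|+\min\big\{\|\wh S^n-S^\circ\|_\infty,\ \|\wh S^n-(1-S^\circ)\|_\infty\big\}=O\big(\omega(1/m_n)^\chi\big).
\]
Moreover, $r^{1/H-1}D_r(i^*,j^*)\to c_H\sigma^{1/H}(\max S-\min S)$, where $c_H>0$ depends only on $H$. If $S$ is $\alpha$-H\"older and Assumption~\ref{ass:B} holds, one can take $f_n=\ov Y$ and any $m_n\to\infty$ with $m_n=o(n^{\alpha H/25})$.
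\end{theorem}

Plotting $f_n$ against $\wh S^n$ then recovers the field on the range of the path. Taking $f_n=X$, we see that if $\sigma$ is known, the exact record determines $H$ and $\pm(S-S_0)$, with no regularity of $S$ beyond continuity.

\begin{theorem}\label{thm:sharp}
Let $H\neq H'$ be in $(0,1)$.
\begin{itemize}
\item[(a)] If $\alpha=\beta$ and $\gamma<\beta(H\wedge H')$, then every process with $\gamma$-H\"older paths satisfies Assumption~\ref{ass:A}, except for (A3), both with $H$ and with $H'$.
\item[(b)] Let $W,W'$ be fBms with indices $H,H'$ and let $0<\alpha<(1+2/H+2/H')^{-1}$. There are non-constant $\alpha$-H\"older processes $S,S'$, depending on $(W,W')$, such that $W\circ S=W'\circ S'$ almost surely.
\end{itemize}
Hence no consistent estimator of $H$ exists if the inequality in (A3) is reversed or if the independence requirement is dropped, even for continuous records without noise.
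\end{theorem}

\begin{remark}
The exponent in Theorem~\ref{thm:main} is very small, and we do not claim that it is optimal or that the tuning \eqref{eq:tuning} is suitable for finite samples. The optimal rate, the boundary case $\gamma=\beta H$, and paths that are equally rough in several spatial directions are not treated here.
\end{remark}

\section{Application to turbulence}\label{sec:appl}

We verify Assumption~\ref{ass:A} in two models. The first is an evolving field $\theta(t,x)$, $x\in\R^d$, described in a frame that moves with the flow. In this frame, the probe follows a path $\xi$.

\begin{prop}\label{prop:field}
Suppose that for each $t$, the field $\theta(t,\cdot)$ has centered Gaussian increments with $\E[(\theta(t,x)-\theta(t,y))^2]=\sigma^2|x-y|^{2H}$, $\sigma>0$. Suppose that, uniformly on compact sets, $\theta$ is H\"older of order $\gamma_0$ in $t$ and of every order below $H$ in $x$. Let $(\xi,S,e)$ be independent of $\theta$, where $S$ satisfies (A1), the $e_s$ are unit vectors, and
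\begin{equation}\label{eq:1d}
|\xi_t-\xi_s-(S_t-S_s)e_s|\le K(t-s)^\lambda,\qquad s\le t,
\end{equation}
for some $\lambda>\beta$. If $\gamma_0>\beta H$, then $X_t=\theta(t,\xi_t)$ satisfies Assumption~\ref{ass:A}.
\end{prop}

\begin{proof}
Let $\Gamma_s=\sigma$ and $W_s(x)=\sigma^{-1}[\theta(s,\xi_s+(x-S_s)e_s)-\theta(s,\xi_s-S_se_s)]$. Conditionally on $(\xi,S,e)$, this is an fBm, so it is independent of $S$. The remainder in (A2) is $\theta(t,\xi_t)-\theta(s,\xi_s+(S_t-S_s)e_s)$. It is $O((t-s)^\gamma)$ for every $\gamma<\min\{\gamma_0,\lambda H,1\}$, and this minimum exceeds $\beta H$.
\end{proof}

Condition \eqref{eq:1d} is what we mean by a locally one-dimensional path. It holds for every non-constant path in $\R^d$ with H\"older velocity, with $S$ its arc length. It also holds for a rough vertical displacement $S$ combined with any smoother horizontal wind.

In the second model, the profile is a fractional process with stochastic volatility of the type used in \cite{Chen22}, now indexed by space:
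\[
F(x)=F(0)+\int_0^xa_u\,du+K_H^{-1}\int_0^x(x-u)^{H-1/2}\sigma_u\,dB_u,\qquad x\in[0,2].
\]
Here $B$ is a two-sided Brownian motion, and $K_H$ is the constant for which
\[
W(x)=K_H^{-1}\int_\R\big[(x-u)_+^{H-1/2}-(-u)_+^{H-1/2}\big]\,dB_u
\]
is an fBm. The volatility may depend on $B$.

\begin{prop}\label{prop:bss}
Let $a$ be bounded. Let $\sigma$ be adapted, continuous and strictly positive, with $\|\sigma_0\|_{L^p}<\infty$ and $\|\sigma_x-\sigma_y\|_{L^p}\le C_p|x-y|^\lambda$ for some $\lambda\in(0,1]$ and all $p$. Let $S$ be a non-constant $\alpha$-H\"older process with values in $[1,2]$, independent of $B$, and let $A$ be any process with Lipschitz paths. Then $X_t=F(S_t)+A_t$ satisfies Assumption~\ref{ass:A} with $\beta=\gamma=1$ and any positive $\eta<\eta_0=\frac12\min\{\lambda,1-H\}$.
\end{prop}

\begin{proof}
We take $W_s=W$ and $\Gamma_s=\sigma_{S_s}$. It suffices to show that
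\[
Q(x,y)=F(y)-F(x)-\sigma_x(W(y)-W(x))
\]
is almost surely $O(|y-x|^{H+\eta})$ on $[1,2]^2$. Let $y=x+h$ with $h>0$, put $x'=x-\sqrt h$, and write $W(y)-W(x)=\int g\,dB$. Then $\int g^2=h^{2H}$, and $\int_{-\infty}^{x'}g^2\le Ch^{1+H}$ by the mean-value theorem. We have
\[
Q(x,y)=\int_x^ya_u\,du+\int_{x'}^yg(\sigma-\sigma_{x'})\,dB+\int_0^{x'}g\sigma\,dB-\sigma_{x'}\int_{-\infty}^{x'}g\,dB+(\sigma_{x'}-\sigma_x)\int g\,dB.
\]
The Burkholder--Davis--Gundy and H\"older inequalities give $\|Q(x,y)\|_{L^p}\le C_ph^{H+\eta_0}$. By Borel--Cantelli, the desired bound holds on all dyadic intervals. A general interval $[x,y]$ splits into dyadic intervals $[u,v]$, at most two of each length, and
\[
Q(x,y)=\sum Q(u,v)+\sum(\sigma_u-\sigma_x)(W(v)-W(u)).
\]
Both sums are $O(h^{H+\eta})$, because $\sigma$ and $W$ are H\"older of all orders below $\lambda$ and $H$, respectively. Finally, $Q(y,x)=(\sigma_y-\sigma_x)(W(y)-W(x))-Q(x,y)$.
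\end{proof}

We can now separate the $2/3$-law from Taylor's hypothesis. The following is immediate from Theorems~\ref{thm:main} and \ref{thm:frozen}, since both error bounds are $o(1/\log n)$.

\begin{corollary}
Grant Assumption~\ref{ass:B} and let $\kappa_n=1/\log\log n$.
\begin{itemize}
\item[(a)] Under Assumption~\ref{ass:A}, reject $H=\frac13$ if $|\wh H_n-\frac13|>1/\log n$. Almost surely, this test decides correctly for all large $n$, whether or not Taylor's hypothesis holds.
\item[(b)] In the setting of Theorem~\ref{thm:frozen} with a H\"older path, take $f_n=\ov Y$ and $m_n=\lceil n^{\kappa_n}\rceil$. Reject the hypothesis that $S$ is affine if $\wh S^n$ is at uniform distance more than $1/\log n$ from both $t\mapsto t$ and $t\mapsto1-t$. Almost surely, this test decides correctly for all large $n$, whatever the value of $H$.
\end{itemize}
\end{corollary}

\section{Proof of the main results}\label{sec:proof}

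Throughout, $q=\max\{H,\frac12\}$. Until the end of Proposition~\ref{prop:core}, the letters $c,C$ denote positive constants that depend only on $H$. We use three direct consequences of \eqref{eq:V}:
\begin{itemize}
\item[(V1)] $V_r(f;J)$ decreases in $r$ and increases in $J$, and $V_r(f\circ\phi)\le V_r(f)$ for monotone $\phi$.
\item[(V2)] If $\|f-g\|_\infty\le\zeta$, then $V_{r+2\zeta}(f)\le V_r(g)$.
\item[(V3)] If $a\le b\le c$, then $0\le V_r(f;[a,c])-V_r(f;[a,b])-V_r(f;[b,c])\le r$.
\end{itemize}

We begin with the truncated variation of fBm. Its first-order behavior is known \cite{Picard08}, the argument for the mean below is that of \cite{DLMP23}, and tail bounds can be found in \cite{BL15}. We need a bound on the fluctuations and include a proof.

\begin{lemma}\label{lem:moment}
There is $c_H>0$ such that for all $p\ge2$, $r>0$ and compact intervals $J$,
\[
\big\|V_r(W;J)-c_H|J|r^{1-1/H}\big\|_{L^p}\le Cp^{1/H}\,r\,(1+|J|r^{-1/H})^q.
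\]
\end{lemma}

\begin{proof}
By scaling and stationarity of increments, we may take $r=1$ and $J=[0,T]$. Let $G$ be the $\frac H2$-H\"older seminorm of $W$ on $[0,1]$, so that $\|G\|_{L^p}\le C\sqrt p$ by Fernique's theorem. An increment over $[a,b]\subseteq[0,1]$ whose modulus $x$ exceeds $\frac12$ satisfies $x\le(2x)^{2/H}\le(2G)^{2/H}(b-a)$. Hence $V_{1/2}(W;[0,1])\le(2G)^{2/H}$, and by (V3),
\begin{equation}\label{eq:Vhalf}
\|V_{1/2}(W;[0,T])\|_{L^p}\le Cp^{1/H}(1+T).
\end{equation}
By (V3), the function $v(T)=\E[V_1(W;[0,T])]$ is superadditive and $v+1$ is subadditive. Fekete's lemma gives a constant $c_H\ge v(1)>0$ with $c_HT-1\le v(T)\le c_HT$.

Now restrict the points in \eqref{eq:V} to a finite subset of $[0,T]$. Then $V_1$ becomes a maximum $\Phi(\xi)$ of finitely many affine functions of a standard Gaussian vector $\xi$. The Gaussian Poincar\'e inequality in $L^p$ \cite[Theorem 2.2]{Pisier86} states that
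\[
\|\Phi(\xi)-\E[\Phi(\xi)]\|_{L^p}\le C\sqrt p\,\big\||\nabla\Phi(\xi)|\big\|_{L^p}.
\]
At almost every point, $|\nabla\Phi|^2$ is the variance of $\sum_{l=1}^L\pm\Delta_l$, where $\Delta_l=W(b_l)-W(a_l)$ and the intervals and signs are fixed at a choice that is maximizing at that point. If $H\ge\frac12$, increments are non-negatively correlated, so this variance is at most $T^{2H}$. If $H<\frac12$, increments over non-overlapping intervals are negatively correlated, while $\Cov(\Delta_l,W(T))\ge0$. Therefore $\sum_{l'\ne l}|\Cov(\Delta_l,\Delta_{l'})|\le\Var(\Delta_l)$, and the variance is at most
\[
2\sum_{l=1}^L(b_l-a_l)^{2H}\le2(L+T).
\]
All increments in a maximizing choice have modulus at least $1$, so $L\le2V_{1/2}(W;[0,T])$. With \eqref{eq:Vhalf}, we obtain $\|\Phi(\xi)-\E[\Phi(\xi)]\|_{L^p}\le Cp^{1/H}(1+T)^q$ in both cases. Let the finite set increase to a dense one.
\end{proof}

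Next, we collect the path properties we need. A point $x$ is a \emph{$\delta$-summit} of $W$ if $W(x)=\max_{[x-\delta,x+\delta]}W$. These points are our landmarks.

\begin{lemma}\label{lem:path}
There is a constant $C_0$ such that for all large integers $N$, with $\Lambda=(\log N)^{C_0}$ and with probability at least $1-N^{-3}$, every compact interval $J\subseteq[-N,N]$ has the following properties:
\begin{itemize}
\item[(a)] $\osc(W;J)\le\Lambda(|J|\vee N^{-1})^H$.
\item[(b)] $|V_r(W;J)-c_H|J|r^{1-1/H}|\le\Lambda r(1+|J|r^{-1/H})^q$ for all $r\in[N^{-1},1]$.
\item[(c)] If $N^{-1}\le|J|\le1$, then $\osc(W;J)\ge|J|^H/\Lambda$.
\item[(d)] If $N^{-1}\le\delta\le\Lambda^{-1}$ and $|J|=\Lambda\delta$, then $J$ contains a $\delta$-summit.
\end{itemize}
\end{lemma}

\begin{proof}
We first prove (a) and (b) with $\Lambda_0=(\log N)^{1+1/H}$ in place of $\Lambda$. For (a), apply the bound $\P(\osc(W;J)>u|J|^H)\le Ce^{-cu^2}$ with $u=\log N$ to all intervals with endpoints in $N^{-1}\mathbb Z\cap[-N,N]$. Every $J$ lies in such an interval of length at most $3(|J|\vee N^{-1})$.

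For (b), let $A=\lceil3+1/H\rceil$, and first take $r$ and the endpoints of $J$ in $N^{-A}\mathbb Z$. There are at most $N^{3A+3}$ choices. By Lemma~\ref{lem:moment} with $p=(3A+8)\log N$ and Markov's inequality, with probability at least $1-N^{-5}$ they all satisfy (b) with the factor $C(\log N)^{1/H}$. By (V1), a general $V_r(W;J)$ lies between its values at neighboring choices on this net (we use the lower bound $0$ if $J$ misses the net). Passing to these neighbors changes the main term by at most $CN^{1+1/H-A}\le Cr$ and the error term by a bounded factor. This proves (b).

The rest is deterministic. Let $T_0=\Lambda_0^{2/(1-q)}$, so that $\Lambda_0T_0^q=T_0/\Lambda_0$, and let $\Lambda=T_0\Lambda_0^{1/H}$. For large $N$, (b) gives
\begin{equation}\label{eq:Vlow}
V_r(W;J)\ge\tfrac12c_HT_0r\qquad\text{if }|J|=T_0r^{1/H}\text{ and }r\in[N^{-1},1].
\end{equation}
Since $V_r(W;J)>0$ implies $\osc(W;J)>r$, the choice $r=(|J|/T_0)^H$ yields (c).

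For (d), take $r=\Lambda_0\delta^H$, so that \eqref{eq:Vlow} applies. By (a), we have $\osc(W;J)\le\Lambda_0T_0^Hr\le T_0r/\Lambda_0$. Hence, for large $N$,
\begin{equation}\label{eq:updown}
V_r(W;J)>2\osc(W;J)+r.
\end{equation}
We claim that there are $a<x<b$ in $J$ with $W(x)>r+\max\{W(a),W(b)\}$. If not, then to the right of a minimizer of $W$ on $J$, the function never falls by more than $r$. On that part of $J$, only rises contribute to \eqref{eq:V}, and
\[
\sum_{l=1}^L(W(b_l)-W(a_l)-r)=W(b_L)-W(a_1)+\sum_{l=1}^{L-1}(W(b_l)-W(a_{l+1}))-Lr\le\osc(W;J).
\]
The same bound holds to the left of the minimizer, and (V3) contradicts \eqref{eq:updown}. So the claim holds, and we may take $x$ to maximize $W$ on $[a,b]$. By (a) with $\Lambda_0$, both $x-a$ and $b-x$ exceed $\delta$. Thus $x$ is a $\delta$-summit.
\end{proof}

Different places can have almost the same height by accident. Because the window \eqref{eq:window} is chosen from the data, we have to control such accidents in all windows at once. We cannot exclude them, but we can show that they involve very few places.

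\begin{lemma}\label{lem:ties}
Let $J_1,\dots,J_m$ be deterministic compact intervals of length at most $\delta$, where $\delta>0$. Let $z_i\in J_i$ and $M_i=\max_{J_i}W$. Given $\varepsilon>0$, call $(i,j)$ a false tie if
\[
|z_i-z_j|>3\delta\qquad\text{and}\qquad|M_i-M_j|\le\varepsilon\delta^H.
\]
For every integer $k\ge1$, with probability at least $1-(Cm^2\varepsilon)^k$, there is a set $E$ of at most $2k-2$ points such that both $z_i$ and $z_j$ are within $3\delta$ of $E$ for every false tie $(i,j)$.
\end{lemma}

\begin{proof}
Fix $i,j$ with $|z_i-z_j|>3\delta$. Let $\mathcal G_i$ be generated by the increments $W(x)-W(y)$ for which $x,y$ either both lie in $[z_i-\delta,z_i+\delta]$ or both lie outside $(z_i-2\delta,z_i+2\delta)$. We first show that
\begin{equation}\label{eq:lnd}
\Var(W(z_i)-W(z_j)\mid\mathcal G_i)\ge c\delta^{2H},
\end{equation}
using Pitt's argument for local nondeterminism \cite{Pitt78}. Let $\varphi$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$, and let $\varphi_\delta(x)=\varphi((x-z_i)/\delta)$. A finitely supported signed measure $\pi$ of total mass zero satisfies $\Var(\int W\,d\pi)=c\int|\wh\pi(u)|^2|u|^{-1-2H}du$. Fourier inversion and the Cauchy--Schwarz inequality give
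\[
\Big|\int\varphi_\delta\,d\pi\Big|^2\le C\Var\Big(\int W\,d\pi\Big)\int|\wh\varphi_\delta(u)|^2|u|^{1+2H}du\le C\delta^{-2H}\Var\Big(\int W\,d\pi\Big).
\]
If $\int W\,d\pi$ is $W(z_i)-W(z_j)$ minus a linear combination of the generators of $\mathcal G_i$, the left-hand side equals $1$. This proves \eqref{eq:lnd}.

The variable $M_i-M_j$ differs from $W(z_i)-W(z_j)$ by a $\mathcal G_i$-measurable term. It is therefore conditionally Gaussian with variance at least $c\delta^{2H}$, and
\begin{equation}\label{eq:onetie}
\P(|M_i-M_j|\le\varepsilon\delta^H\mid\mathcal G_i)\le C\varepsilon.
\end{equation}

Now start from $E=\emptyset$. As long as there is a false tie $(i,j)$ with $z_i$ at distance more than $3\delta$ from all points of $E$, add $z_i$ and $z_j$ to $E$. Since false ties are symmetric, we are done if this stops after fewer than $k$ steps. Otherwise, there are false ties $(i_1,j_1),\dots,(i_k,j_k)$ such that each $z_{i_l}$ is more than $3\delta$ away from $z_{j_l}$ and from all earlier points. Fix a sequence of pairs with this separation property. The differences $M_{i_u}-M_{j_u}$ with $u<l$ are $\mathcal G_{i_l}$-measurable. Applying \eqref{eq:onetie} for $l=k,\dots,1$, we see that all $k$ pairs are false ties with probability at most $(C\varepsilon)^k$. There are at most $m^{2k}$ sequences.
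\end{proof}

The next proposition is deterministic and is the core of the proof. It says that $D_r$ measures a spatial distance that does not depend on $r$, however often the probe has turned. False ties may shorten this distance, but it cancels in \eqref{eq:Hr}.

\begin{prop}\label{prop:core}
Let $W$ be a continuous function with properties (a)--(d) of Lemma~\ref{lem:path} for some $N$ and $\Lambda\geq1$. Let $\delta\ge1/N$, and suppose that $\zeta=5\Lambda^2\delta^H\le\frac18$. Let $J_1,\dots,J_m\subseteq[-N,N]$ be compact intervals with $|J_i|\le\delta$ and $J_i\cap J_{i+1}\ne\emptyset$, let $\ell$ be the length of their union, and let $z_i\in J_i$. Suppose that
\[
|\wh M_i-\max\nolimits_{J_i}W|\le\tau/2\quad\text{for all }i,\qquad\tau\le\delta^H,
\]
and define the tie graph and $D_r$ by \eqref{eq:graph} and \eqref{eq:D}. Call an edge $\{i,j\}$ long if $|z_i-z_j|>3\delta$. Suppose that there is a set $E$ of $\nu\ge0$ points such that $z_i$ and $z_j$ are within $3\delta$ of $E$ for every long edge.

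Then for all $i,j$ there is a number $d\in[0,\ell]$, equal to $|z_i-z_j|$ if $\nu=0$, such that
\begin{equation}\label{eq:core1}
|\wh M_i-\wh M_j|\le(\nu+1)(\Lambda d^H+4\zeta)
\end{equation}
and, for all $r\in[4\zeta,\frac12]$,
\begin{equation}\label{eq:core2}
\big|r^{1/H-1}D_r(i,j)-c_Hd\big|\le C(\nu+1)\Big(\frac{\ell\zeta}{r}+\Lambda r^{1/H}(1+\ell r^{-1/H})^q\Big).
\end{equation}
\end{prop}

\begin{proof}
By (a) and the definition of $\zeta$,
\begin{equation}\label{eq:close}
|\wh M_a-W(x)|\le\zeta\qquad\text{if }x\in[-N,N]\text{ and }|x-z_a|\le(\Lambda+2)\delta.
\end{equation}
Put $\Delta=\ell\zeta r^{-1/H}+\Lambda r(1+\ell r^{-1/H})^q$ and note that $\Delta\ge r$. Since $r\pm2\zeta\in[\frac r2,\frac{3r}2]\subseteq[N^{-1},1]$, property (b) shows that every compact interval $J\subseteq\bigcup_aJ_a$ satisfies
\begin{equation}\label{eq:Vpm}
\big|V_{r\pm2\zeta}(W;J)-c_H|J|r^{1-1/H}\big|\le C\Delta.
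\end{equation}
For a path $j_0,\dots,j_L$, we write $x_l=z_{j_l}$ and call $V_r(\wh M_{j_0},\dots,\wh M_{j_L})$ its cost. The cost does not change if the path is reversed.

\emph{Step 1: Any two vertices $a,b$ are joined by a path of cost at most $c_H|z_a-z_b|r^{1-1/H}+C\Delta$.}
We may assume that $z_a\le z_b$. If $J_u$ and $J_v$ contain the same $\delta$-summit $x$, then $W$ has maximum $W(x)$ on both, so $u$ and $v$ are joined. Consider the subgraph formed by these edges and the edges $\{u,u+1\}$. Intervals that are adjacent in this subgraph intersect. Let $j_0,\dots,j_L$ be a path from $a$ to $b$ in the subgraph with the fewest edges. We claim that it is almost monotone:
\begin{equation}\label{eq:mono}
x_{l'}\ge x_l-(\Lambda+2)\delta\qquad\text{for all }l<l'.
\end{equation}
If this fails, then (d) gives a $\delta$-summit $x\in(x_{l'}+\delta,x_l-\delta)$. It belongs to neither $J_{j_l}$ nor $J_{j_{l'}}$. The intervals along any part of the path have a connected union, so $x\in J_{j_u}$ for some $l<u<l'$. If $x\ge x_0$, then for the same reason $x\in J_{j_v}$ for some $v<l$. If $x<x_0$, then $x_{l'}<x<x_L$, so $x\in J_{j_v}$ for some $v>l'$. In both cases $|u-v|\ge2$, and the edge $\{j_u,j_v\}$ shortens the path. This proves \eqref{eq:mono}.

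The sequence $\ov x_l=x_L\wedge\max_{u\le l}x_u$ is non-decreasing and lies in $[z_a,z_b]$, and $|\ov x_l-x_l|\le(\Lambda+2)\delta$ by \eqref{eq:mono}. By \eqref{eq:close}, (V1) and (V2), the cost is at most $V_{r-2\zeta}(W;[z_a,z_b])$. Now apply \eqref{eq:Vpm}.

\emph{Step 2: A path from $a$ to $b$ without long edges costs at least $c_H|z_a-z_b|r^{1-1/H}-C\Delta$.}
Again let $z_a\le z_b$. For $x\in[z_a,z_b]$, let $l(x)$ be the first index with $x_l\ge x$. Then $l(x)$ is non-decreasing in $x$, and $0\le x_{l(x)}-x\le3\delta$. By \eqref{eq:close}, (V1) and (V2), the cost is at least $V_{r+2\zeta}(W;[z_a,z_b])$, and \eqref{eq:Vpm} applies.

\emph{Step 3: Definition of $d$ and the upper bounds.}
A \emph{route} is a sequence of pairs $(a_0,b_0),\dots,(a_p,b_p)$ with $p\le\nu$, $a_0=i$ and $b_p=j$, such that each $\{b_{u-1},a_u\}$ is a long edge. Let $d$ be the minimum of $\sum_u|z_{a_u}-z_{b_u}|$ over all routes. The route with $p=0$ shows that $d\le|z_i-z_j|\le\ell$, and it is the only route if $\nu=0$.

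Since $|z_u-z_{u+1}|\le2\delta$, the values of $\wh M$ at the two ends of a long edge differ by at most $\tau\le\zeta$. On a minimizing route, \eqref{eq:close} and (a) give $|\wh M_{a_u}-\wh M_{b_u}|\le\Lambda d^H+3\zeta$. This proves \eqref{eq:core1}. Next, join each $a_u$ to $b_u$ as in Step 1 and connect these paths by the long edges, each of which has cost zero. By (V3),
\[
D_r(i,j)\le c_Hdr^{1-1/H}+C(\nu+1)\Delta+2\nu r.
\]

\emph{Step 4: The lower bound.}
Take any path from $i$ to $j$. Deleting its long edges leaves pieces numbered $0,\dots,P$, where piece $l$ runs from $a_l$ to $b_l$. For $l\ge1$, choose $e(l)\in E$ within $3\delta$ of $z_{a_l}$. Put $l_0=0$ and, as long as $l_{u-1}<P$, let $l_u$ be the last index $l$ with $e(l)=e(l_{u-1}+1)$. The points $e(l_1),e(l_2),\dots$ are distinct, so we reach $l_p=P$ with $p\le\nu$. Then
\[
(a_0,b_0),\ (a_{l_0+1},b_{l_1}),\ \dots,\ (a_{l_{p-1}+1},b_{l_p})
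\]
is a route, and $|z_{a_{l_{u-1}+1}}-z_{a_{l_u}}|\le6\delta$. Hence $\sum_{u=0}^p|z_{a_{l_u}}-z_{b_{l_u}}|\ge d-6\nu\delta$. By (V3) and Step 2, applied to the pieces $l_0,\dots,l_p$, the path costs at least
\[
c_H(d-6\nu\delta)r^{1-1/H}-C(\nu+1)\Delta.
\]
As $\delta r^{1-1/H}\le r\le\Delta$, this bound and Step 3 give \eqref{eq:core2}.
\end{proof}

It remains to show that in the window chosen by \eqref{eq:window}, the field is frozen to within the tolerance $\tau$ and the probe moves little during each block.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof, all statements hold almost surely for large $n$. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for a deterministic $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. This notation absorbs $K$. By \eqref{eq:kappa}, we have $m^\kappa\ge\exp((\log n)^{1/4})$. So every fixed positive power of $m^\kappa$, and hence of $m$ and $n^\kappa$, dominates all powers of $\log n$.

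\emph{Step 1: The good event.}
By Lemma~\ref{lem:path} and Borel--Cantelli, $W_u$ has properties (a)--(d) with $N=n$ for all grid points $u$. Also, the range of $S$ lies in $[-n,n]$.

For an interval $[u,v]$ with endpoints on the grid and blocks $I_1,\dots,I_m$, put $J_i=S(I_i)$ and $\delta=\max_i|J_i|$, and let $z_i$ be the value of $S$ at the left endpoint of $I_i$. If $\delta>0$, we apply Lemma~\ref{lem:ties} to $W_u$, conditionally on $S$, with $\varepsilon=m^{-3}$ and $k=\lceil\log n\rceil$. The total failure probability is at most $(n+1)^2(C/m)^{\log n}$, which is summable. So the conclusion of Lemma~\ref{lem:ties} holds for all these intervals simultaneously, with $|E|\le2\log n$.

\emph{Step 2: Pre-averaging.}
By (A1), we have $\alpha\le\beta$ and thus $\gamma>\alpha H$. So (A1), (A2) and (a) give $\osc(X;[u,u+k_n/n])\lesssim n^{-\alpha H/2}$, uniformly over grid points $u\le1-k_n/n$. Conditionally on $\rho$, the Marcinkiewicz--Zygmund inequality bounds the $p$th moment of each noise average in $\ov Y$ by $C_p\sup|\rho|^pn^{-p/4}$. Taking $p=60$ and using Borel--Cantelli, we see that all these averages are at most $n^{-1/5}$ in modulus. Therefore
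\begin{equation}\label{eq:preav}
\|\ov Y-X\|_\infty\le n^{-\alpha H/5}\le n^{-4\kappa}.
\end{equation}

\emph{Step 3: The window.}
Let $h_0=n^{-\kappa}$. For a grid interval $I=[u,v]$ with $|I|\le h_0$, put $\ell_I=\osc(S;I)$ and $\mu_u=X_u-\Gamma_uW_u(S_u)$. By (A2) and \eqref{eq:preav},
\begin{equation}\label{eq:local}
\sup_I|\ov Y-\mu_u-\Gamma_uW_u\circ S|\le n^{-4\kappa}+K|I|^\gamma+K\ell_I^{H+\eta}.
\end{equation}
By (A1) and \eqref{eq:kappa},
\begin{equation}\label{eq:small}
\ell_I^\eta\lesssim m^{-20},\qquad h_0^{\gamma-\beta H}\lesssim m^{-20},\qquad n^{-\kappa}\lesssim m^{-20}.
\end{equation}
We combine \eqref{eq:local} with (a) and (c). Using $n^{-H}\le n^{-4\kappa}$ in the case $\ell_I<1/n$, we get
\begin{equation}\label{eq:compare}
\osc(\ov Y;I)\lesssim\ell_I^H+|I|^\gamma+n^{-4\kappa},\qquad\ell_I^H\lesssim\osc(\ov Y;I)+|I|^\gamma+n^{-4\kappa}.
\end{equation}
By (A1), one such interval has $\ell_I\ge K^{-1}(h_0/2)^\beta$. For this interval, \eqref{eq:small} and \eqref{eq:compare} give $\osc(\ov Y;I)\gtrsim h_0^{\beta H}$. The oscillation of $\ov Y$ on a grid interval is attained at grid points, so the maximum in \eqref{eq:window} is $\gtrsim h_0^{\beta H-\kappa}$.

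From now on, $[s,t]$ is the selected window, $h=t-s$ and $\ell=\ell_{[s,t]}$. Since $1/n\le h\le h_0$ and $\kappa\le\beta H\leq1$,
\[
R\gtrsim h^\kappa h_0^{\beta H-\kappa}\ge\max\{h^{\beta H},n^{-2\kappa}\}.
\]
By \eqref{eq:small}, it follows that $h^\gamma+n^{-4\kappa}\lesssim Rm^{-20}$. Maximality in \eqref{eq:window} also gives
\begin{equation}\label{eq:holder}
|\ov Y_v-\ov Y_u|\le R\big((v-u)/h\big)^\kappa\qquad\text{for all grid points }s\le u\le v\le t.
\end{equation}
In particular, $\osc(\ov Y;[s,t])=R$. Now \eqref{eq:compare} and \eqref{eq:local} yield
\begin{equation}\label{eq:frozenwindow}
\ell^H\asymp R,\qquad\sup_{[s,t]}|\ov Y-\mu_s-\Gamma_sW_s\circ S|\lesssim Rm^{-20}.
\end{equation}
So this supremum is at most $\tau/2$.

\emph{Step 4: The blocks.}
From $\ell^H\gtrsim n^{-2\kappa}$, $\ell\le Kh^\alpha$ and \eqref{eq:kappa}, we get $\ell\wedge h\gtrsim n^{-1/10}$. As $m\le2n^{1/400}$, both $h/m$ and $\ell/m$ exceed $1/n$. Each block thus lies in a grid subinterval of $[s,t]$ of length at most $3h/m$, and \eqref{eq:holder} gives
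\begin{equation}\label{eq:block}
\osc(\ov Y;I_i)\le3Rm^{-\kappa}.
\end{equation}
The intervals $J_i$ cover $S([s,t])$, so $\delta\ge\ell/m\ge1/n$. Applying (c) to the longest $J_i$ and using \eqref{eq:frozenwindow} and \eqref{eq:block}, we obtain
\begin{equation}\label{eq:zeta}
\zeta=5\Lambda^2\delta^H\lesssim Rm^{-\kappa}.
\end{equation}
On the other hand, $\tau/\Gamma_s\lesssim\ell^Hm^{-4}\le\delta^Hm^{H-4}$. Since $H<1$, this implies
\begin{equation}\label{eq:tau}
2\tau/\Gamma_s\le m^{-3}\delta^H.
\end{equation}

\emph{Step 5: Conclusion.}
We apply Proposition~\ref{prop:core} to $W_s$, the numbers $(\wh M_i-\mu_s)/\Gamma_s$ and the tolerance $\tau/\Gamma_s$. These define the same tie graph as the one used for $\wh H_n$. By \eqref{eq:frozenwindow} and \eqref{eq:tau}, every long edge is a false tie in the sense of Step 1. So the hypotheses hold with $\nu\le2\log n$.

Let $d$ be the number associated with the pair $(1,m)$. By \eqref{eq:block}, we have $|\wh M_1-\wh M_m|\ge R/2$. Thus \eqref{eq:core1} and \eqref{eq:zeta} imply $d^H\gtrsim R$, that is, $d\gtrsim\ell$. Both levels $r'=r/\Gamma_s$ and $r'=2r/\Gamma_s$ satisfy $r'\asymp Rm^{-\kappa/2}$. Hence they lie in $[4\zeta,\frac12]$, and
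\[
\zeta/r'\lesssim m^{-\kappa/2},\qquad\ell(r')^{-1/H}\asymp m^{\kappa/(2H)}.
\]
At both levels, the right-hand side of \eqref{eq:core2} divided by $d$ is therefore
\[
\lesssim m^{-\kappa/2}+m^{-\kappa(1-q)/(2H)}\lesssim m^{-\kappa(1-H)/2}.
\]
Taking the ratio cancels $d$ and $\Gamma_s$, and we arrive at
\[
\Big|\frac{D_r(1,m)}{D_{2r}(1,m)}-2^{1/H-1}\Big|\lesssim m^{-\kappa(1-H)/2}\le n^{-(1-H)\kappa^3/2}.
\]
By \eqref{eq:Hr}, the same bound holds for $|\wh H_n-H|$. The logarithmic factor is eventually smaller than $n^{(1-H)\kappa^3/6}$, which completes the proof.
\end{proof}

In the frozen model there is only one window, and false ties do not occur at all.

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
Let $\ell=\max S-\min S>0$. For the $m$ blocks of $[0,1]$, define $J_i$, $z_i$ and $\delta$ as in Step 1 above. Then $\ell/m\le\delta\le\omega(1/m)$, so $\delta\to0$. By Lemma~\ref{lem:ties} with $k=1$ and $\varepsilon=m^{-4}$, applied conditionally on $S$, there is almost surely no false tie for large $m$. By Lemma~\ref{lem:path}, almost surely (a)--(d) hold for all large $N$, and in particular for $N=\lceil1/\delta\rceil$. In this proof, $\lesssim$ and $\asymp$ hide powers of $\log N$.

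For large $n$, we have $\|f_n-X\|_\infty\le\tau/2$. Since $\delta\geq\ell/m$, we also have $\tau\le(\delta/\ell)^5$ and $2\tau/\sigma\le m^{-4}\delta^H$. So there are no long edges, and Proposition~\ref{prop:core} applies with $\nu=0$ to the numbers $(\wh M_i-\mu)/\sigma$. By (a) and (c), we have $r\asymp\delta^{H/2}$, while $\zeta\asymp\delta^H$. Thus \eqref{eq:core2} gives, uniformly in $i,j$ and for $r'\in\{r,2r\}$,
\[
\big|\sigma^{-1/H}(r')^{1/H-1}D_{r'}(i,j)-c_H|z_i-z_j|\big|\lesssim\delta^{H/2}+\delta^{(1-q)/2}.
\]
The left-hand side is therefore $O(\delta^\chi)$. As $\max_{i,j}|z_i-z_j|\ge\ell-2\delta$, it follows that $|z_{i^*}-z_{j^*}|=\ell+O(\delta^\chi)$. So $z_{i^*}$ is within $O(\delta^\chi)$ of $\min S$ or of $\max S$. Together with $|S_t-z_{j(t)}|\le\delta$, this proves the claims about $\mathcal H_r$, $\wh S^n$ and $D_r$.

If $S$ is $\alpha$-H\"older, then Assumption~\ref{ass:A} holds with $\beta=\gamma=\eta=1$, and the last claim follows from the first inequality in \eqref{eq:preav}.
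\end{proof}

Finally, we prove the impossibility results. For the second, we use the \emph{mountain climbing theorem} \cite{Homma52,Keleti93}: if $f,g:[0,1]\to[0,1]$ are continuous, fix $0$ and $1$, and are not constant on any interval, then $(0,0)$ and $(1,1)$ are joined by a continuous path in $\{(x,y):f(x)=g(y)\}$. What we have to add is the H\"older regularity of this path.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(a) Take $S_t=t^\beta$, so that $\omega(h)=h^\beta$. Let $\Gamma_s=1$ and let $W_s=W$ be an fBm with index $H$ or $H'$. In both cases $W\circ S$ is $\gamma$-H\"older. So (A2) holds for every $\gamma$-H\"older process $X$.

(b) Let $b$ be the first positive point at which $W=1$, let $a$ be the last zero of $W$ before $b$, and put $f(x)=W(a+(b-a)x)$. Define $a'$, $b'$ and $g$ from $W'$ in the same way. The mountain climbing theorem applies. A path in the plane with distinct endpoints contains an arc with the same endpoints, so we obtain an \emph{injective} continuous path $(\phi,\psi)$ from $(0,0)$ to $(1,1)$ with $f\circ\phi=g\circ\psi$. Call this common function $X$.

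Let $1/r$ be a large integer and divide the range $[0,1]$ into $1/r$ strips $[y,y+r]$. A crossing of a strip by a function is an interval on whose interior the function lies in $(y,y+r)$ and at whose endpoints it takes the two values $y$ and $y+r$. By H\"older continuity, $f$ and $g$ have $O(r^{-2/H})$ and $O(r^{-2/H'})$ crossings of each strip. If $[u,v]$ is a crossing by $X$, then $\phi(u),\phi(v)$ are the endpoints of a crossing by $f$, and $\psi(u),\psi(v)$ are the endpoints of a crossing by $g$. By injectivity, the point $(\phi(u),\psi(u))$ determines $u$, and hence the crossing. So $X$ has $O(r^{-p_0})$ crossings of all strips together, where $p_0=1+2/H+2/H'$.

By Lemma~\ref{lem:path}(c) and Borel--Cantelli, $\osc(f;J)\ge|J|$ for all sufficiently short intervals $J$. Thus a time interval over which $\phi$ changes by at least $2r$ contains a crossing by $X$. Any family of non-overlapping such intervals therefore has $O(r^{-p_0})$ members. The same holds for $\psi$. Summing over dyadic $r$ shows that $(\phi,\psi)$ has finite $p$-variation for $p=1/\alpha>p_0$. A continuous path of finite $p$-variation can be reparametrized to be $1/p$-H\"older \cite[Chapter 5]{FV10}. After this reparametrization, $S=a+(b-a)\phi$ and $S'=a'+(b'-a')\psi$ have the required properties. These properties define a Borel set of quadruples $(W,W',S,S')$, so a measurable choice exists by the Jankov--von Neumann selection theorem.
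\end{proof}

\end{document}
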